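# A Norm-Free Proof of the Convergence of the TBS Iteration Method for the Time-Periodic Eddy Current Optimal Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Shao and Li introduced the three-block splitting (TBS) iteration method for a complex linear system from eddy current optimal control. They proved that it converges for every positive iteration parameter when the mass matrix is symmetric positive definite and the stiffness matrix is symmetric, and they bounded the spectral radius in terms of the spectrum of the mass matrix. We give a simpler proof of this theorem, with the same hypotheses and the same bound. The proof reads off each eigenvalue of the iteration matrix from one suitably chosen scalar equation. It estimates no norm and needs no property of Cayley transforms of matrices. Under the same hypotheses, we also recover the parameter that minimizes the bound and a disc containing the spectrum of the preconditioned matrix.

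**Keywords:** time-periodic eddy current problem; splitting iteration; spectral radius; preconditioner; PDE-constrained optimization

## 1. Introduction

The problem behind this paper is to choose a state $y$ and a control $u$, both $T$-periodic in time, that minimize

$$
J(y,u)=\frac12\int_0^T\!\!\int_\Omega |y-y_d|^2\,dx\,dt+\frac\beta2\int_0^T\!\!\int_\Omega |u|^2\,dx\,dt
$$

under the constraints

$$
\sigma_0\,\partial_t y+\operatorname{curl}(\nu\operatorname{curl}y)+\varepsilon y=u\ \text{ in }\Omega\times(0,T),\qquad y\times\mathbf n=0\ \text{ on }\partial\Omega\times(0,T).
$$

Here $\Omega$ is a bounded Lipschitz domain in two or three dimensions, $y_d$ is the target, $\sigma_0>0$ is the constant conductivity, and $\nu$ is the reluctivity. The regularization parameters satisfy $\beta>0$ and $\varepsilon\ge0$.

For a time-harmonic target of frequency $\omega$, put $\tilde\omega=\sigma_0\omega$. Finite element discretization and elimination of the Lagrange multiplier lead to the system [1–3]

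$$
Ax=\begin{bmatrix}M&-\sqrt\beta\,(K-i\tilde\omega M)\\ \sqrt\beta\,(K+i\tilde\omega M)&M\end{bmatrix}\begin{bmatrix}y\\ \hat u\end{bmatrix}=\begin{bmatrix}My_d\\0\end{bmatrix}=b, \tag{1}
$$

where $\hat u=-\sqrt\beta\,u$. Throughout, $M\in\mathbb R^{n\times n}$ is symmetric positive definite, $K\in\mathbb R^{n\times n}$ is symmetric, $\beta>0$, and $\tilde\omega$ is real. The matrix $K$ may be singular or indefinite, and it need not commute with $M$.

Alternating splitting methods go back to Peaceman and Rachford in 1955 [4]. When the two parts of the splitting have a common eigenbasis, each eigenvalue of the iteration matrix is a product of two scalar quotients, and convergence is immediate; see [5]. Without a common eigenbasis, the usual tool is a norm estimate for Cayley transforms, such as Kellogg's lemma of 1963 [6]. In 2003, Bai, Golub and Ng [7] used estimates of this kind for the Hermitian and skew-Hermitian splitting. In 2007 [8], they extended the analysis to the normal and skew-Hermitian splitting (NSS).

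For systems of the form (1), Zheng, Zhang and Zhu [9] proposed a block alternating splitting method in 2015. In 2021, Salkuyeh and Pourbagher [10] proposed another, whose convergence they proved by a similarity transformation and two norm computations. In the same year, Li, Shao and Li [1] introduced the TBS method. Their convergence proof also passes to a similar matrix, and then diagonalizes both $M$ and $K$ to evaluate two norms.

The TBS splitting $A=B_1+B_2$, recalled below, has $B_1$ normal and $B_2$ skew-Hermitian. Its convergence theorem is therefore a case of the NSS theorem, and the shortest earlier proof that we know is the NSS argument [8]. Cheng and Yang [11] (Theorem 3.1) wrote it out in 2023 for a closely related block system. With $C_j=(\alpha I-B_j)(\alpha I+B_j)^{-1}$, it has four steps:

1. The iteration matrix is similar to $C_1C_2$.
2. Its spectral radius is therefore at most $\|C_1\|_2\|C_2\|_2$.
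3. The matrix $C_2$ is unitary.
4. The matrix $C_1$ is normal, so its norm can be computed from the eigenvalues of $B_1$.

Our aim is to prove the theorem without these four steps. We keep only the eigenvectors of $B_1$, and we use the fact that real numbers with sum zero cannot all be negative. This fact supplies one coordinate in which $B_2$ acts on a given eigenvector of the iteration matrix as a scalar with nonnegative real part. In that coordinate the scalar computation of the commuting case applies unchanged.

The ingredients have classical sources. Examining one well-chosen row of an eigenvalue equation is the idea of Gershgorin's theorem [12]. Our rule for choosing the row is a complex form of the sign property of $P_0$-matrices studied by Fiedler and Pták [13]. The contribution here is their use to prove the convergence theorem, which we have not seen in the literature on these splittings. The theorem itself is not new.

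Section 2 recalls the TBS method, proves its convergence and determines the parameter that minimizes the bound. Section 3 treats the preconditioner. Section 4 contains two exact examples, and Section 5 concludes.

## 2. TBS Iteration Method

Write $\theta=\sqrt\beta\,\tilde\omega$. The splitting of [1] is

$$
A=B_1+B_2,\qquad B_1=\begin{bmatrix}M&i\theta M\\ i\theta M&M\end{bmatrix},\qquad B_2=\begin{bmatrix}0&-\sqrt\beta K\\ \sqrt\beta K&0\end{bmatrix}. \tag{2}
$$

**TBS Iteration Method** [1]**.** Fix $\alpha>0$ and $x^{(0)}\in\mathbb C^{2n}$. For $k=0,1,2,\ldots$, solve

$$
\begin{aligned}
(\alpha I+B_1)\,x^{(k+1/2)}&=(\alpha I-B_2)\,x^{(k)}+b,\\
(\alpha I+B_2)\,x^{(k+1)}&=(\alpha I-B_1)\,x^{(k+1/2)}+b.
\end{aligned} \tag{3}
$$

The Hermitian part of $B_1$ is $\operatorname{diag}(M,M)$, and $B_2^*=-B_2$. Thus $A$, $\alpha I+B_1$ and $\alpha I+B_2$ have positive definite Hermitian parts and are nonsingular.

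Multiplying the first equation of (3) by $\alpha I-B_1$ and the second by $\alpha I+B_1$ eliminates the half step:

$$
(\alpha I+B_1)(\alpha I+B_2)\,x^{(k+1)}=(\alpha I-B_1)(\alpha I-B_2)\,x^{(k)}+2\alpha b. \tag{4}
$$

Let $L(\alpha)$ be the iteration matrix, which maps $x^{(k)}$ to $x^{(k+1)}$ when $b=0$. The following is Theorem 1 of [1].

**Theorem 1 (Convergence Theorem).** *Let $M\in\mathbb R^{n\times n}$ be symmetric positive definite, $K\in\mathbb R^{n\times n}$ symmetric, $\beta>0$ and $\tilde\omega\in\mathbb R$. For every $\alpha>0$,*

$$
\rho(L(\alpha))\le\sigma(\alpha):=\max_{\lambda\in\operatorname{sp}(M)}\sqrt{\frac{(\alpha-\lambda)^2+\beta\tilde\omega^2\lambda^2}{(\alpha+\lambda)^2+\beta\tilde\omega^2\lambda^2}}<1. \tag{5}
$$

*Consequently, the iteration (3) converges to the solution of (1) from every initial vector.*

**Proof.** Let $q$ run through an orthonormal eigenbasis of $M$, with $Mq=\lambda q$. The $2n$ vectors $z=\frac1{\sqrt2}\begin{bmatrix}q\\ \pm q\end{bmatrix}$ form an orthonormal basis of $\mathbb C^{2n}$, and by (2),

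$$
z^*B_1=\gamma z^*,\qquad \gamma=\lambda(1\pm i\theta).
$$

Let $L(\alpha)x=\mu x$ with $x\ne0$. For each basis vector with $z^*x\ne0$, define $s_z$ by $z^*B_2x=s_z\,z^*x$. Since $B_2^*=-B_2$,

$$
\sum_{z:\ z^*x\ne0}|z^*x|^2\operatorname{Re}s_z=\operatorname{Re}(x^*B_2x)=0. \tag{6}
$$

Hence one of these vectors $z$ has $\operatorname{Re}s_z\ge0$. Fix it and write $s=s_z$. By (4),

$$
\mu(\alpha I+B_1)(\alpha I+B_2)x=(\alpha I-B_1)(\alpha I-B_2)x.
$$

Multiplying on the left by $z^*$ and cancelling $z^*x$ gives

$$
\mu=\frac{\alpha-\gamma}{\alpha+\gamma}\cdot\frac{\alpha-s}{\alpha+s}. \tag{7}
$$

The second factor has modulus at most $1$, because $\operatorname{Re}s\ge0$. The modulus of the first factor is one of the square roots in (5), and each of these is less than $1$ because $\alpha\lambda>0$. This proves (5).

The solution of (1) is a fixed point of (3). The error after $k$ steps is therefore $L(\alpha)^k$ times the initial error, and it tends to zero since $\rho(L(\alpha))<1$. $\square$

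**Remark 1.** The proof does not contain an implicit norm estimate. All that it needs from $B_2$ is that each $x\ne0$ has a nonzero coordinate with $\operatorname{Re}s_z\ge0$. A matrix $N$ that is strictly upper triangular in the basis also has this property: take the last nonzero coordinate of $x$. Yet its Cayley transform can have arbitrarily large norm, since it equals $I-2N/\alpha$ when $N^2=0$.

The longer norm argument does give one further fact for the TBS splitting, namely contraction at every step in the norm $\|(\alpha I+B_2)\,\cdot\,\|_2$; see [7,11]. That fact is not part of Theorem 1.

We next recover Theorem 2 of [1], without differentiation.

**Theorem 2 (The optimal parameter theorem).** *Under the hypotheses of Theorem 1, let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $M$. The unique minimizer of the bound $\sigma(\alpha)$ over $\alpha>0$ is*

$$
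\alpha^*=\sqrt{(1+\beta\tilde\omega^2)\lambda_{\min}\lambda_{\max}}.
$$

**Proof.** Put $c=\sqrt{1+\theta^2}$ and $t=\log\alpha-\log(c\lambda)$. Then $\alpha^2+c^2\lambda^2=2\alpha c\lambda\cosh t$, so the quotient under the root in (5) equals

$$
\frac{c\cosh t-1}{c\cosh t+1}.
$$

This is strictly increasing in $|t|$. We must therefore minimize the largest distance from $\log\alpha$ to the points $\log(c\lambda)$, $\lambda\in\operatorname{sp}(M)$. The unique solution is the midpoint of $\log(c\lambda_{\min})$ and $\log(c\lambda_{\max})$. $\square$

## 3. TBS Preconditioner

Equation (4) has the form $P(\alpha)x^{(k+1)}=G(\alpha)x^{(k)}+b$, where

$$
P(\alpha)=\frac1{2\alpha}(\alpha I+B_1)(\alpha I+B_2),\qquad G(\alpha)=\frac1{2\alpha}(\alpha I-B_1)(\alpha I-B_2).
$$

The matrix $P(\alpha)$ is the TBS preconditioner of [1]. Its effect on the spectrum follows from Theorem 1 in the usual way; compare [1] (Theorem 3) and [11] (Theorem 4.1).

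**Theorem 3.** *Under the hypotheses of Theorem 1, every eigenvalue $\eta$ of $P(\alpha)^{-1}A$ satisfies $|\eta-1|\le\sigma(\alpha)$. In particular, $0<\operatorname{Re}\eta<2$.*

**Proof.** Expanding the products gives $P(\alpha)-G(\alpha)=A$. Hence $P(\alpha)^{-1}A=I-L(\alpha)$, and (5) applies. $\square$

Theorem 3 of [1] places these eigenvalues in the interval $(0,2)$. This should be read as a statement about their real parts, as Example 2 shows.

## 4. Examples

Numerical experiments with the method are reported in [1]. The following two examples are computed exactly.

**Example 1.** Let $K=0$ and let $M$ be any symmetric positive definite matrix. Then $L(\alpha)=(\alpha I+B_1)^{-1}(\alpha I-B_1)$ has the eigenvalues $(\alpha-\gamma)/(\alpha+\gamma)$, where $\gamma=\lambda(1\pm i\theta)$ and $\lambda\in\operatorname{sp}(M)$. Thus $\rho(L(\alpha))=\sigma(\alpha)$, and no smaller bound holds for all symmetric $K$.

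**Example 2.** Let $n=1$ and $M=K=\alpha=\beta=\tilde\omega=1$. The matrices $B_1$ and $B_2$ do not commute, and

$$
2P(1)=\begin{bmatrix}2+i&-2+i\\2+i&2-i\end{bmatrix},\qquad 2G(1)=\begin{bmatrix}i&-i\\-i&-i\end{bmatrix}.
$$

Since $\det(2G(1)-2\mu P(1))=2+10\mu^2$, the eigenvalues of $L(1)$ are $\pm i/\sqrt5$. Their modulus equals $\sigma(1)=1/\sqrt5$. The preconditioned matrix has the nonreal eigenvalues $1\pm i/\sqrt5$.

## 5. Conclusions

For symmetric positive definite $M$ and symmetric $K$, every eigenvalue of the TBS iteration matrix has the product form (7) familiar from commuting splittings. The sum (6) selects the one equation needed to see this. The convergence theorem of Li, Shao and Li then follows, for every $\alpha>0$ and with their bound, by taking the modulus of two complex numbers.
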